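# Separating Variables by Regression on Two Different Controlling Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression-based conditional independence (CI) test regresses two variables on one controlling set and compares the residuals. This paper asks what happens when each variable has its own controlling set. There are two questions: when does a linear causal model force the residuals to be uncorrelated, and what does such a test reveal that CI tests do not?

For the first question, we give a graphical criterion, *r-separation*, and prove it correct and complete for every directed acyclic graph and all pairs of controlling sets. It contains d-separation and can be checked in linear time. In general the constraints it decides are nested determinants of the covariance matrix. To our knowledge, only sufficient graphical conditions and algebraic decision procedures were available for them.

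For the second question, we determine exactly which pairs can be separated inside a given subset of variables. They include pairs that no CI test in the subset separates, and every such separation yields causal directions, even with Gaussian noise and hidden variables. We also exhibit graphs on $n$ nodes in which controlling sets of size $O(\log n)$ separate pairs whose d-separators all have size $\Omega(\sqrt n)$.

## Introduction

Recursive methods for causal discovery split the variables into small subsets and test within each subset. The CAPA method (Zhang et al. 2019) is designed around two difficulties of this strategy. A split may put every d-separator of a pair out of reach, and tests with large controlling sets are unreliable.

Write $r(x|S)$ for the residual of the linear least-squares regression of $x$ on $S$. CAPA removes edges by comparing $r(x|Z)$ with $r(y|Z)$. It orients edges by comparing $r(x|Z)$ with a variable $z\in Z$, that is, with $r(z|\emptyset)$. Both are instances of a *two-set test*, which compares $r(x|S)$ with $r(y|T)$. Conditioning requires $S=T$, but regression does not. We therefore study

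$$\Phi=\operatorname{Cov}\big(r(x|S),\,r(y|T)\big).$$

This quantity does not behave like a partial covariance. Take the graph formed by $x\to s\to y$ and $x\to t\to y$, with $S=\{s\}$ and $T=\{t\}$. If we keep the edges of either path alone, then $\Phi=0$ for all parameters. With both paths, and with unit coefficients and noise variances, $\Phi=-1/4$. Two collider-free paths that are harmless separately can thus create correlation together.

We make two contributions.

1. We characterize when $\Phi$ vanishes (Theorem 3, the main result). Run the Bayes-ball search from $x$ given $S$ and from $y$ given $T$, and keep the edges that the two balls cross in opposite directions. Then $\Phi$ vanishes for all parameters if and only if these edges do not connect $(S\cup\{x\})\setminus T$ to $(T\cup\{y\})\setminus S$.
2. We use the criterion to show that two-set tests ease both difficulties above (Theorems 1 and 4), and that they find causal directions from covariances alone (Theorem 2).

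## Related Work

Residual tests with a common controlling set were analyzed for linear models in (Zhang, Zhou, and Guan 2018; Zhang et al. 2019). Residuals of different regressions are compared in non-Gaussian methods such as that of Maeda and Shimizu (2020). These works rely on the Darmois–Skitovich theorem, by which two linear forms in independent non-Gaussian noise terms are independent exactly when they share no term. Zero covariance is harder to characterize, because the contributions of shared terms can cancel identically. The normalized form of $\Phi$ is the classical *bipartial correlation* (Timm and Carlson 1976).

Exact graphical criteria are known for partial covariances, by d-separation (Geiger, Verma, and Pearl 1990; Spirtes, Glymour, and Scheines 2000), and for all minors of the covariance matrix $\Sigma$, by trek separation (Sullivant, Talaska, and Draisma 2010). Row and column operations give

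$$\Phi\cdot\det\Sigma_{S,S}\det\Sigma_{T,T}=\pm\det\begin{pmatrix}\Sigma_{xS,\,yT}&\Sigma_{xS,\,S}\\ \Sigma_{T,\,yT}&0\end{pmatrix},$$

where $xS=\{x\}\cup S$. In general this is a nested determinant and not a minor of $\Sigma$.

Drton, Robeva, and Weihs (2020) gave sufficient conditions for nested determinants to vanish. Van Ommen and Drton (2022) studied determinants with zero blocks and asked for a separation criterion for them. Van Ommen (2024) decides such constraints by a Monte Carlo algorithm at the cost of matrix multiplication. Theorem 3 supplies an exact criterion, and a deterministic linear-time algorithm, for the family displayed above.

Some instances of $\Phi=0$ are well known. In a Gaussian ancestral graph model, non-adjacent variables have uncorrelated residuals after each is regressed on its own parents (Richardson and Spirtes 2002). Example 1 below is the standard non-maximal ancestral graph with its hidden variables written out. Constraints of such graphs appear in (van Ommen and Mooij 2017; Drton, Robeva, and Weihs 2020). What is new here is the treatment of arbitrary $S$ and $T$, and above all the converse. We borrow the Bayes ball from Shachter (1998), and the use of two copies of each node from the proof of trek separation.

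## The Two-Set Test

### The Framework

Let $G=(V,E)$ be a directed acyclic graph (DAG), and let

$$v=\sum_{p\in Pa(v)}b_{vp}\,p+\varepsilon_v\qquad(v\in V).$$

The noise terms are independent and centered, with finite variances $\omega_v>0$. They may be Gaussian. We write $An(A)$ for the ancestors of $A$, including $A$ itself.

Throughout, $x\ne y$, $x\notin S$ and $y\notin T$. The sets may overlap, and $x\in T$ or $y\in S$ is allowed unless excluded. The covariance $\Phi$ is a rational function of the parameters, so it is either identically zero or nonzero almost everywhere.

**Definition 1** *The **ball** of $(x|S)$ is the smallest pair of sets $U,D\subseteq V$ such that:*

- *(B1) $x\in U$ and $U\setminus S\subseteq D$;*
- *(B2) if $p\to c$, $c\in U$ and $p\notin S$, then $p\in U$;*
- *(B3) if $p\to c$ and $p\in D$, then $c\in D$ when $c\notin S$, and $c\in U$ when $c\in S$.*

*The ball of $(y|T)$ is denoted by $U',D'$.*

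We say that the first ball crosses $p\to c$ upward if $c\in U$, and downward if $p\in D$. Minimality gives $D\cap S=\emptyset$ and $D'\cap T=\emptyset$.

**Definition 2** *An edge $p\to c$ is **contested** if $p\in D$ and $c\in U'$, or if $p\in D'$ and $c\in U$. Consider the disjoint sets*

$$L=(S\cup\{x\})\setminus T,\qquad L'=(T\cup\{y\})\setminus S.$$

*We call $(x|S)$ and $(y|T)$ **r-separated** if no path of contested edges, with directions ignored, joins $L$ to $L'$.*

Alg. 1 checks this condition. Theorem 3 will show that it holds exactly when $\Phi$ is identically zero.

**Algorithm 1** Checking r-separation

```
1: Input: a DAG G and two pairs (x|S), (y|T).
2: Compute (U, D) and (U', D') by rules (B1)-(B3).
3: Form the undirected graph of contested edges.
4: if some connected component meets both L and L' then
5:     Return "not r-separated".
6: else
7:     Return "r-separated".
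```

**Example 1.** Let $G$ consist of the path $x\leftarrow h_1\to t\leftarrow h_2\to s\leftarrow h_3\to y$ and the edges $s\to x$, $t\to y$. For $S=\{s\}$ and $T=\{t\}$,

$$U=\{x,h_1\},\quad D=\{x,h_1,t,y\},\quad U'=\{y,h_3\},\quad D'=\{y,h_3,s,x\}.$$

Only $s\to x$ and $t\to y$ are contested, so r-separation holds. Yet no subset of $\{s,t\}$ d-separates $x$ and $y$.

**Example 2.** Add the path $y\leftarrow h_4\to w\to x$ and take $T=\{t,w\}$. The new contested edges are $h_4\to y$ and $h_4\to w$, so r-separation still holds. Here the residuals share the noise terms of $h_4$ and $w$, and neither $S$ nor $T$ d-separates $x$ and $y$.

### Removing Edges Inside a Subset

We begin with one sufficient condition for r-separation and one obstruction to it.

**Lemma 1** *(a) If $U\cap U'=\emptyset$, then r-separation holds.*

*(b) Let $x,y\notin S\cup T$. Suppose that a walk from $x$ to $y$ has no non-collider in $S\cup T$, and that its colliders, read in order, lie first in $An(S\cup\{x\})$ and then in $An(T\cup\{y\})$. Either group may be empty. Then r-separation fails.*

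*Proof:* (a) The sets $K=(U\cup S)\setminus T$ and $K'=(U'\cup T)\setminus S$ are disjoint and contain $L$ and $L'$, respectively. Let $p\to c$ with $p\in D'$ and $c\in U$. Then $p\notin T$, and $p\in U\cup S$ by (B2). Also $c\notin T$, since otherwise $c\in U'$. So the edge lies within $K$. A contested edge of the other kind lies within $K'$.

(b) We use two facts.

- (F1) From each node of $U$, a directed path inside $U$ leads to $S\cup\{x\}$. Indeed, by minimality each node of $U\setminus(S\cup\{x\})$ has a child in $U$.
- (F2) If $v\in An(S\cup\{x\})$ has a parent in $D$, then $v\in U$. To see this, follow a directed path from $v$ until it first meets $S\cup\{x\}$. Its last node is in $U$ by (B1) or repeated use of (B3). Now apply (B2) backwards.

Let the walk be $v_0=x,\dots,v_m=y$. Let $j$ be the first position of a collider outside $An(S\cup\{x\})$, or $m$ if there is none. Let $i$ be the last position of a collider outside $An(T\cup\{y\})$, or $0$ if there is none. By hypothesis $i<j$.

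The first ball follows the walk forward from $v_0$ to $v_j$, passing non-colliders by (B1)–(B3) and colliders by (F2). The second ball follows it backward from $v_m$ to $v_i$. Hence all edges between positions $i$ and $j$ are contested.

If $i=0$, then $v_i\in L$. Otherwise $v_i$ is in $U$, has a parent in $D'$, and is not in $An(T)$. The path from $v_i$ given by (F1) then avoids $T$, so it lies in $U\cap D'$. Its edges are contested and it ends in $L$. Symmetrically, $v_j$ is joined to $L'$. ∎

In particular, adjacent variables are never r-separated by sets that avoid both of them. Such a separation therefore justifies removing an edge.

Suppose now that only a subset $O\supseteq\{x,y\}$ is available, either because of a split or because the other variables are hidden.

**Definition 3** *A path from $x$ to $y$ is **inducing** for $O$ if its interior nodes in $O$ are colliders and all its nodes lie in $An(\{x,y\})$. It is **sorted** if its nodes, read from $x$, lie first in $An(x)$ and then in $An(y)$.*

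Some subset of $O\setminus\{x,y\}$ d-separates $x$ and $y$ if and only if there is no inducing path for $O$ (Verma and Pearl 1990; Spirtes, Glymour, and Scheines 2000). For two-set tests, only the sorted paths are obstacles.

**Theorem 1** *The following are equivalent.*

1. *$(x|S)$ and $(y|T)$ are r-separated for some $S,T\subseteq O\setminus\{x,y\}$.*
2. *There is no sorted inducing path from $x$ to $y$ for $O$.*
3. *$U\cap U'=\emptyset$ for $S=(An(x)\cap O)\setminus\{x,y\}$ and $T=(An(y)\cap O)\setminus\{x,y\}$.*

*Proof:* Lemma 1 gives (3)⇒(1)⇒(2). Suppose that (3) fails, and let $v\in U\cap U'$.

A derivation of $v\in U$ from (B1)–(B3) is a walk from $x$ to $v$. It enters nodes of $S$ only from parents and leaves them only toward parents. Each of its downward runs ends in $S$, so all its nodes lie in $An(x)$. There is a similar walk from $y$ to $v$ inside $An(y)$.

Join the two walks at $v$. The nodes of the resulting walk lie first in $An(x)$ and then in $An(y)$. Every occurrence of a node of $O\setminus\{x,y\}$ is a collider. This holds at the junction too, since if $v$ is such a node then $v\in S\cap T$. Deleting the part between two occurrences of one node preserves both properties. Repeating this gives a sorted inducing path, so (2) fails. ∎

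### Finding Causal Directions

CAPA's orientation test has $y\in S$ and $T=\emptyset$. Then $L'$ is empty and the covariance always vanishes, so that test depends on non-Gaussianity. The next rule does not.

**Theorem 2** *Let $x,y\notin S\cup T$. Suppose that $(x|S)$ and $(y|T)$ are r-separated, but no subset of $S\cup T$ d-separates $x$ and $y$. Then:*

1. *neither of $x,y$ is an ancestor of the other;*
2. *$S$ contains an ancestor of $x$ that is not in $An(T\cup\{y\})$;*
3. *$T$ contains an ancestor of $y$ that is not in $An(S\cup\{x\})$.*

*Proof:* There is an inducing path $\pi$ from $x$ to $y$ for $S\cup T\cup\{x,y\}$. By Lemma 1(b), some collider of $\pi$ is outside $An(T\cup\{y\})$. Let $c$ be the last one. Then $c\in An(x)$, so there is a directed path $\delta$ from $c$ to $x$. No node of $\delta$ lies in $An(T\cup\{y\})$. In particular $x\notin An(y)$.

Suppose that $\delta$ misses $S$. Walk from $x$ up $\delta$ to $c$, and then along $\pi$ to $y$. This walk has no non-collider in $S\cup T$, and all its colliders are in $An(T\cup\{y\})$. This contradicts Lemma 1(b). So $\delta$ meets $S$, which proves (2). The remaining claims follow by symmetry. ∎

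In Example 1, no d-separation holds among $x,y,s,t$, so CI tests cannot tell this margin from a complete DAG in any order. Theorem 2 concludes that $s$ causes $x$ and $t$ causes $y$, whatever hidden variables are present.

## Theoretical Analysis

This section proves that Alg. 1 is correct and complete. It does not use Lemma 1 or Theorems 1 and 2.

**A matrix representation.** Allow each structural equation to be multiplied by a nonzero constant, which leaves the set of covariance matrices unchanged. The model becomes $WX=\varepsilon$, where $X$ is the vector of variables. The entry $W_{cp}$ is a free parameter for $p\in Pa(c)\cup\{c\}$, with $W_{cc}\ne0$, and is zero otherwise. With $\Omega=\operatorname{diag}(\omega_v)$ we have $\Sigma=W^{-1}\Omega W^{-\top}$.

Give each node two indices, $v^\uparrow$ and $v^\downarrow$. Listing the up indices first, define the invertible symmetric matrix

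$$M=\begin{pmatrix}-\Omega&W\\W^\top&0\end{pmatrix}.$$

For $w=\gamma^\top X$ put $\hat w=(W^{-\top}\gamma,\ \Sigma\gamma)$. Its up entries are the noise coefficients of $w$, and its down entries are the covariances of $w$ with the variables. Direct multiplication gives

$$M\hat w=(0,\gamma),\qquad \hat w_1^\top M\hat w_2=\operatorname{Cov}(w_1,w_2).$$

Delete from $M$ the rows and columns $S^\downarrow=\{s^\downarrow:s\in S\}$. The result is invertible. Indeed, a null vector padded with zeros equals $\hat w$ for some combination $w$ of $S$ that is uncorrelated with $S$, so $w=0$.

Let $P$ be the inverse of this submatrix, padded with zeros, and define $Q$ likewise from $T$. Then $P$ is symmetric, $PMP=P$, and $(MPz)_i=z_i$ for every vector $z$ and every $i\notin S^\downarrow$. The analogous facts hold for $Q$. With $e_i$ denoting unit vectors, put

$$f=Pe_{x^\downarrow},\qquad g=Qe_{y^\downarrow}.$$

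Then $Mf=(0,\gamma)$ with $\gamma$ supported on $S\cup\{x\}$ and $\gamma_x=1$, and $f$ vanishes on $S^\downarrow$. So $f$ represents $r(x|S)$. Likewise $g$ represents $r(y|T)$, and

$$\Phi=f^\top Mg.$$

From now on, all quantities are real rational functions of the parameters, and "$\ne0$" means "not identically zero".

Call $\{c^\uparrow,c^\uparrow\}$ and $\{c^\uparrow,p^\downarrow\}$, for $p\in Pa(c)\cup\{c\}$, the *links*. Each link $\{i,j\}$ carries its own parameter $M_{ij}$, and all other entries of $M$ are zero. Let $\partial$ denote differentiation in this parameter. Then $\partial P=-P(\partial M)P$, and

$$\xi^\top(\partial M)\eta=\begin{cases}\xi_i\eta_j+\xi_j\eta_i,&i\ne j,\\ \xi_i\eta_i,&i=j.\end{cases}$$

The first lemma is a form of the known completeness of the Bayes ball.

**Lemma 2** *$f_{v^\uparrow}\ne0$ iff $v\in U$, and $f_{v^\downarrow}\ne0$ iff $v\in D$. The same holds for $g,U',D'$.*

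*Proof:* Rescaling an equation only rescales one up entry, so take $W_{vv}=1$ and $W_{cp}=-b_{cp}$. For $v\notin S$, the equations defining $f$ are

$$f_{v^\uparrow}=\mathbf 1[v=x]+\sum_{c:\,v\to c}b_{cv}f_{c^\uparrow},\qquad f_{v^\downarrow}=\omega_vf_{v^\uparrow}+\sum_{p\in Pa(v)}b_{vp}f_{p^\downarrow}.$$

For $v\in S$, they are

$$f_{v^\uparrow}=-\omega_v^{-1}\sum_{p\in Pa(v)}b_{vp}f_{p^\downarrow},\qquad f_{v^\downarrow}=0.$$

Thus $f=e_{x^\uparrow}+Nf$, where the nonzero entries of $N$ correspond to the implications in (B1)–(B3). At $b=0$ we have $N^2=0$, so $f=\sum_{k\ge0}N^ke_{x^\uparrow}$ for small $b$. Entries not reached by the rules vanish on an open set, hence identically.

To see that the other entries are nonzero rational functions, evaluate them at $\omega_v=-1$ on $S$, $\omega_v=1$ elsewhere, and small positive $b$. There $N$ is nonnegative, and every reached entry is positive. ∎

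The next lemma handles edges on which $f$ and $g$ are proportional. These are the main difficulty in proving completeness.

**Lemma 3** *Let $p\to c$, $i=c^\uparrow$ and $j=p^\downarrow$. Suppose that $f_i,g_i\ne0$ and $f_j/f_i=g_j/g_i=\kappa$. Then $z=e_j-\kappa e_i$ satisfies $Pz=Qz$.*

*Proof:* Put $\xi=Pz$ and $\eta=Qz$. Differentiating $z^\top f=z^\top g=0$ gives, for every link,

$$\xi^\top(\partial M)f/f_i=-\partial\kappa=\eta^\top(\partial M)g/g_i.$$

The link $\{i,i\}$ yields $\xi_i=\eta_i$. The link $\{i,j\}$ then yields $\xi_j=\eta_j$. Hence $z^\top(P-Q)z=0$.

Differentiate this new identity. The terms containing $\partial z$ add up to $-2(\partial\kappa)(\xi_i-\eta_i)=0$. What remains is $\xi^\top(\partial M)\xi=\eta^\top(\partial M)\eta$, that is,

$$\xi_k\xi_l=\eta_k\eta_l\quad\text{for every link }\{k,l\}.\tag{1}$$

In particular, $\xi_k=\pm\eta_k$ at every up index $k$.

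Let $J=\{k:\xi_k=-\eta_k\ne0\}$. This set avoids $i$, $j$ and $S^\downarrow$. By (1), if $k\in J$ is linked to $l$ and $\xi_l\ne0$, then $l\in J$. Let $\zeta$ equal $\xi$ on $J$ and zero elsewhere. For $k\in J$ we get

$$(M\zeta)_k=(M\xi)_k=z_k=0.$$

So $\zeta_k(M\zeta)_k=0$ for all $k$. Write $\zeta_\uparrow,\zeta_\downarrow$ for the two halves of $\zeta$. Summing over the down indices, and then over the up indices, gives

$$\zeta_\uparrow^\top W\zeta_\downarrow=0,\qquad -\zeta_\uparrow^\top\Omega\zeta_\uparrow+\zeta_\uparrow^\top W\zeta_\downarrow=0.$$

Since $\Omega$ is positive definite, $\zeta_\uparrow=0$. Therefore $\xi_\uparrow=\eta_\uparrow$. Finally, $M\xi$ and $M\eta$ both have up half $z_\uparrow$. Hence $W\xi_\downarrow=W\eta_\downarrow$, and $\xi=\eta$. ∎

**Correctness and completeness.** We can now prove the main result.

**Theorem 3** *The covariance of $r(x|S)$ and $r(y|T)$ vanishes for all parameters if and only if $(x|S)$ and $(y|T)$ are r-separated. Otherwise it is nonzero for almost all parameters.*

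*Proof:* **Correctness.** Assume r-separation. Let $I$ consist of both indices of every node that lies in $L$ or is joined to $L$ by contested edges. By the symmetry of $M$,

$$\sum_{i\in I}\big(g_i(Mf)_i-f_i(Mg)_i\big)=\sum_{i\in I,\ j\notin I}M_{ij}(g_if_j-f_ig_j).$$

A link leaving $I$ has the form $\{c^\uparrow,p^\downarrow\}$ for an uncontested edge $p\to c$. By Lemma 2, $f_{c^\uparrow}g_{p^\downarrow}=g_{c^\uparrow}f_{p^\downarrow}=0$. So the right side is zero.

On the left, $g_i(Mf)_i$ is supported on $L^\downarrow\subseteq I$, so these terms sum to $\Phi$. The terms $f_i(Mg)_i$ are supported on $(L')^\downarrow$, which is disjoint from $I$. Thus $\Phi=0$.

**Completeness.** Assume that $\Phi$ is identically zero. From its derivatives we build a labeling of nodes that equals $0$ on $L$, equals $1$ on $L'$, and is constant along contested edges.

*Step 1: differentiation.* Put

$$\alpha=PMg,\qquad\beta=f-QMf.$$

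The up halves of $Mf$, $Mg$, $M\alpha$ and $M\beta$ vanish. Since $\alpha_{x^\downarrow}=(QMf)_{y^\downarrow}=\Phi=0$, we have

$$\alpha_{v^\downarrow}=0\ \ (v\in S\cup\{x\}),\qquad \beta_{v^\downarrow}=f_{v^\downarrow}\ \ (v\in T\cup\{y\}).\tag{2}$$

For every link,

$$0=\partial\Phi=\beta^\top(\partial M)g-f^\top(\partial M)\alpha.\tag{3}$$

Let $c\in U\cup U'$, so that $(f_{c^\uparrow},g_{c^\uparrow})\ne(0,0)$. At the link $\{c^\uparrow,c^\uparrow\}$, (3) reads $\beta_{c^\uparrow}g_{c^\uparrow}=f_{c^\uparrow}\alpha_{c^\uparrow}$. Hence there is a unique rational function $\lambda_c$ with

$$\alpha_{c^\uparrow}=\lambda_cg_{c^\uparrow},\qquad\beta_{c^\uparrow}=\lambda_cf_{c^\uparrow}.$$

For $p\in Pa(c)$, (3) at the link $\{c^\uparrow,p^\downarrow\}$ becomes

$$f_{c^\uparrow}\,(\alpha_{p^\downarrow}-\lambda_cg_{p^\downarrow})=g_{c^\uparrow}\,(\beta_{p^\downarrow}-\lambda_cf_{p^\downarrow}).\tag{4}$$

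*Step 2: both sides of (4) vanish.* We prove, by induction on $c$ in a topological order, that for all $p\in Pa(c)\cup\{c\}$,

$$\alpha_{p^\downarrow}=\lambda_cg_{p^\downarrow}\ \text{ if }c\in U,\qquad \beta_{p^\downarrow}=\lambda_cf_{p^\downarrow}\ \text{ if }c\in U'.\tag{5}$$

It suffices to show that one side of (4) is zero for each parent $p$. Lemma 2 then gives (5) for the parents. The case $p=c$ follows from row $c^\uparrow$ of $M(\alpha-\lambda_cg)$ or of $M(\beta-\lambda_cf)$, because that row is zero and $W_{cc}\ne0$.

If $c\notin U\cap U'$, one side of (4) is zero by Lemma 2. For $c\in U\cap U'$ there are four cases.

- If $p\in S\cap T$, then $\alpha_{p^\downarrow}=g_{p^\downarrow}=0$, and the left side is zero.
- If $p\in S\setminus T$, then $f_{p^\downarrow}=0$ and $p\in U'$. By induction $\beta_{p^\downarrow}=\lambda_pf_{p^\downarrow}=0$, and the right side is zero.
- If $p\in T\setminus S$, then $g_{p^\downarrow}=0$ and $p\in U$. By induction $\alpha_{p^\downarrow}=0$, and the left side is zero.
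- If $p\notin S\cup T$, then $p\in U\cap U'$. By induction, (4) becomes
$$(\lambda_p-\lambda_c)(f_{c^\uparrow}g_{p^\downarrow}-g_{c^\uparrow}f_{p^\downarrow})=0.$$
If $\lambda_p=\lambda_c$, both sides of (4) are zero. Otherwise Lemma 3 applies, and with its vector $z$,
$$z^\top\alpha=z^\top PMg=z^\top QMg=z^\top g=0.$$
Thus $\alpha_{p^\downarrow}=\kappa\alpha_{c^\uparrow}=\kappa\lambda_cg_{c^\uparrow}=\lambda_cg_{p^\downarrow}$, and the left side is zero.

This proves (5).

*Step 3: the labeling.* Label the nodes of $L$ by $0$, those of $L'$ by $1$, and every other $v\in U\cup U'$ by $\lambda_v$. We claim that both ends of a contested edge $p\to c$ have label $\lambda_c$.

Exchanging $(x|S)$ with $(y|T)$ replaces $(\alpha,\beta,\lambda)$ by $(f-\beta,\ g-\alpha,\ 1-\lambda)$. We may therefore assume $p\in D'$ and $c\in U$. Let $v\in\{p,c\}$. By (5), $\alpha_{v^\downarrow}=\lambda_cg_{v^\downarrow}$.

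Suppose first that $v\in L$. Then $v\notin T$, so $v\in D'$ and $g_{v^\downarrow}\ne0$. By (2), $\lambda_c=0$, as claimed.

Suppose next that $v\notin L$. Then $v\in U$ and $\lambda_v=\lambda_c$. This is clear for $v=c$. For $v=p$, we have $p\notin T$ and $p\notin L$, so $p\notin S$ and $p\in U$. Then (5) gives $\lambda_pg_{p^\downarrow}=\alpha_{p^\downarrow}=\lambda_cg_{p^\downarrow}$, with $g_{p^\downarrow}\ne0$.

It remains to check that $\lambda_v=1$ if this $v$ is in $L'$. In that case $v\in U\setminus S\subseteq D$, so $f_{v^\downarrow}\ne0$. Moreover $v\in U'$: either $v=y$, or $v\in T$, in which case $v=c$ has the parent $p\in D'$. By (2) and (5), $f_{v^\downarrow}=\beta_{v^\downarrow}=\lambda_vf_{v^\downarrow}$, so $\lambda_v=1$.

The label is therefore constant along every path of contested edges, and no such path joins $L$ to $L'$. The last sentence of the theorem holds because $\Phi$ is rational. ∎

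There are finitely many tests, so for almost all parameters the vanishing covariances are exactly the r-separations. Under this faithfulness condition, Theorems 1 and 2 are statements about the observed covariance matrix. By Lemma 2, the residuals in part (3) of Theorem 1 share no noise term and are in fact independent.

**Time complexity.** Each ball marks a node at most twice and scans an edge at most twice. Finding the contested edges and their components takes one more search. Alg. 1 thus runs in $O(|V|+|E|)$ time.

## Comparison with CI Tests

We now compare the sizes of the controlling sets that the two kinds of test require.

**Theorem 4** *Let $k\ge1$ and $m=\binom{2k}{k}$. There is a DAG on $n=m^2+2m+2k$ nodes, with a set $C$ of $2k$ nodes, such that:*

1. *every non-adjacent pair $x,y$ outside $C$ is r-separated by sets $S,T\subseteq C$ of size at most $k\le\frac12\log_2n$;*
2. *there are $m>\sqrt n-2$ pairwise non-adjacent nodes outside $C$, no two of which are d-separated by fewer than $m$ nodes.*

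*Proof:* Take a set $H_0$ of $m$ roots, each a parent of all of $C$. For every $k$-subset $A\subset C$, add a node $x_A$ and a set $H_A$ of $m$ roots. The parents of $x_A$ are $A\cup H_A$, and each root in $H_A$ is also a parent of all of $C\setminus A$. The numerical bounds follow from $m\ge2^k\ge2k$.

The ball of $(x_A|A)$ has $U=\{x_A\}\cup H_A$, since these nodes have no descendant in $A$. For a root $h$, the ball of $(h|\emptyset)$ has $U=\{h\}$. These sets are disjoint for every non-adjacent pair outside $C$, so Lemma 1(a) gives (1).

For (2), let $A\ne B$, and choose $s\in A\setminus B$ and $t\in B\setminus A$. A set $Z$ of fewer than $m$ nodes misses some $h_1\in H_A$, $h_2\in H_0$ and $h_3\in H_B$. Since $s\to x_A$ and $t\to x_B$, the path

$$x_A\leftarrow h_1\to t\leftarrow h_2\to s\leftarrow h_3\to x_B$$

is inducing for $Z\cup\{x_A,x_B\}$. So $Z$ does not d-separate the pair. ∎

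Consider recursively splitting a set into two overlapping parts whose private nodes have been separated from each other by tests. With d-separators of size below $m$, all $m$ nodes $x_A$ stay together in some part. With two-set tests of logarithmic order, the unseparated pairs outside $C$ form disjoint stars, so splitting continues down to parts of size at most $2k+2$. The theorem makes no claim about the at most $2kn$ pairs that meet $C$.

## Conclusion

We gave an exact linear-time graphical criterion for two regression residuals with arbitrary controlling sets to be uncorrelated in a linear DAG model. Letting the sets differ can remove edges that CI tests within a subset must keep, can reveal causal directions without non-Gaussianity, and can reduce the order of a test exponentially. All results concern population covariances. Finite-sample behavior and an efficient search for the two sets are not addressed here.
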